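# A Zero–One Law for Contract Design Under Approximate Best Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust contract must perform well against every action that is less than $\delta$ suboptimal for the agent. Bacchiocchi et al. (2025) showed that an optimal robust contract can be computed in polynomial time when the agent is risk neutral. We determine the complexity of the problem for every concave utility for money $g$. A simple perturbation of the classical optimal contract always loses at most $2\sqrt{K_g\delta}$, for an explicit constant $K_g$. Our main result is that, for *every* nonlinear $g$ and all small $\delta$, it is NP-hard to tell whether almost none or almost all of this loss is unavoidable. Unless P = NP, the best additive error achievable in polynomial time is thus zero for a risk-neutral agent and $(2-o(1))\sqrt{K_g\delta}$ for any other. We prove a similar sharp threshold for risk-neutral agents with private types, even when menus of randomized contracts are allowed. In contrast, the problem remains efficiently approximable when only $\delta$ is private.

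## 1 Introduction

In a *hidden-action principal-agent* problem, an agent chooses a costly action and the principal sees only its random outcome. The principal creates incentives through a *contract*, which attaches a payment to each outcome. In the classical formulation (Holmström, 1979; Grossman and Hart, 1983) the agent is risk averse, so a contract must trade incentives against insurance. If the agent best responds exactly, risk aversion causes no computational difficulty, since an optimal contract is found by solving one convex program per action.

Real agents optimize only approximately, and a contract that leaves them nearly indifferent can fail badly. This motivates *robust* contracts, which are evaluated at the worst action that is less than $\delta$ suboptimal for the agent. The corresponding problems in Stackelberg games and Bayesian persuasion are NP-hard (Gan et al., 2023; Yang and Zhang, 2024). Yet Bacchiocchi et al. (2025) gave a polynomial-time algorithm for robust contracts with a known, risk-neutral agent. Their result raises a basic question: is robustness computationally easy in contract design, and if not, how much of its cost can an efficient algorithm avoid?

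In this paper, we answer the question for every concave utility for money. The answer is a zero–one law. With a risk-neutral agent the optimum can be computed exactly. With any other agent and small $\delta$, no efficient algorithm improves by a constant factor on the error of a generic perturbation, unless P = NP.

### 1.1 Results and Techniques

Our results fall into three parts.

**The Price of Robustness.** Let $g$ be the agent's utility for money, normalized so that $g(0)=0$ and $g(1)=1$, and let
$$K_g:=\sup_{0<x<1}\frac{1-x}{g'_+(x)}.$$
We show that robustness costs the principal at most $2\sqrt{K_g\delta}$, even with unbounded payments. The proof changes the agent's utility at each outcome in proportion to the profit left to the principal after the change.

**Computing Robust Contracts.** Our main result (Theorem 4.4) holds for every nonlinear $g$. For all small $\delta$, it is NP-hard to distinguish instances where robustness costs at most $\epsilon\sqrt\delta$ from instances where it costs at least $(2-\epsilon)\sqrt{K_g\delta}$. Moreover, for every fixed $\delta\in(0,1)$, some constant additive error is NP-hard to achieve.

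The difficulty is that the perturbation above cheaply deters any very harmful action, so a reduction cannot enforce constraints through large penalties alone. We encode a Label Cover labeling in *risk premia*, that is, changes of payments that leave the agent indifferent but cost the principal money. A violated edge produces a family of tempting actions, one for each level of harm. Auxiliary actions then ensure that the principal cannot deter this family more cheaply than the generic perturbation does. This yields the exact constant.

**Private Information.** We then return to risk-neutral agents. When the agent has a private type, near-optimal menus of randomized contracts can be computed efficiently under exact best responses (Castiglioni et al., 2022). Under $\delta$-best responses, we show that the best achievable error lies between $2\sqrt\delta-2\delta$ and $2\sqrt\delta-\delta$, for every $\delta$ (Theorem 5.1).

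When only the tolerance $\delta$ is private, we give an approximation scheme. If its density is nonincreasing, the principal's objective turns out to be concave on each best-response region (Theorem 5.3).

### 1.2 Related Works

**Robustness to approximate best responses.** The closest work is Bacchiocchi et al. (2025), whose solution concept we adopt. Besides their algorithm, they prove tight bounds on the price of robustness for a risk-neutral agent. The concept originates in Gan et al. (2023), and Yang and Zhang (2024) carry it over to persuasion. Both prove NP-hardness and give quasi-polynomial-time approximation schemes. Lin and Chen (2024) bound the value of general principal-agent problems under approximate best responses. To our knowledge, no hardness result was known for robust contracts with a single known agent, or for robust menus of randomized contracts.

**Contract design.** Working with utility levels instead of payments is due to Grossman and Hart (1983). Shifting payments toward rewards to absorb incentive errors is due to Dütting et al. (2021), and our perturbation is a nonlinear version of theirs. Guruganesh et al. (2021) and Castiglioni et al. (2021) prove hardness for deterministic contracts with private types, the latter through Label Cover. Those problems are already hard under exact best responses, whereas ours are easy in that case.

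**Hardness of approximation.** Our lower bounds are in the spirit of approximation resistance (Håstad, 2001), where a naive algorithm has the best possible guarantee.

## 2 Preliminaries

We introduce the model (Section 2.1), robust contracts (Section 2.2), and the problem from which we reduce (Section 2.3).

### 2.1 Hidden-Action Problems with Risk Aversion

An instance has a set $\mathcal A$ of $n$ actions and a set $\Omega$ of $m$ outcomes. Action $a$ has a cost $c_a\in[0,1]$ and induces a distribution $F_a$ over outcomes. Outcome $\omega$ has a reward $r_\omega\in[0,1]$. There is an *opt-out* action with zero cost and zero expected reward. All data are rational and given explicitly.

The *utility for money* $g:\mathbb R_+\to\mathbb R_+$ is fixed, continuous, concave and strictly increasing, with $g(0)=0$ and $g(1)=1$. Its inverse $h$ is convex on $[0,\sup g)$. One-sided derivatives are written $h'_-$ and $h'_+$. The agent is *risk neutral* if $g$ is linear. In statements about computing contracts, we assume that $g$ is polynomial-time computable with a polynomial modulus of continuity.

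Under a contract $p\in\mathbb R_+^m$, action $a$ gives the agent and the principal the utilities
$$u^{\mathsf A}(p,a):=F_a\cdot g(p)-c_a,\qquad u^{\mathsf P}(p,a):=F_a\cdot(r-p),$$
where $g$ acts coordinatewise. A *best response* is an action attaining $U(p):=\max_a u^{\mathsf A}(p,a)$. We let $\mathrm{OPT}$ be the supremum of $u^{\mathsf P}(p,a)$ over contracts $p$ and best responses $a$ to $p$.

### 2.2 Robust Contracts

For $\delta\in(0,1)$, action $a$ is a *$\delta$-best response* if $U(p)-u^{\mathsf A}(p,a)<\delta$. Let $\Psi_\delta(p)$ be the minimum of $u^{\mathsf P}(p,a)$ over the $\delta$-best responses, and let $\mathrm{OPT}(\delta):=\sup_p\Psi_\delta(p)$.

The *price of robustness* is $\mathrm{OPT}-\mathrm{OPT}(\delta)\ge0$. An algorithm has *additive error* $\epsilon$ if it always returns a contract with $\Psi_\delta(p)\ge \mathrm{OPT}(\delta)-\epsilon$. For linear $g$, Bacchiocchi et al. (2025) achieve error zero in polynomial time.

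### 2.3 Label Cover

An instance consists of a biregular bipartite graph $(V,W,E)$ and a map $\pi_e:[L]\to[L]$ for each edge. A labeling $\ell:V\cup W\to[L]$ *satisfies* $e=(v,w)$ if $\pi_e(\ell(v))=\ell(w)$.

**Theorem 2.1** (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). *For every $\eta>0$ there is $L$ such that it is NP-hard to distinguish instances in which some labeling satisfies all edges from those in which every labeling satisfies at most an $\eta$ fraction of the edges.*

## 3 The Price of Robustness Under Risk Aversion

We first bound what robustness can cost. In terms of $h$, we have $K_g=\sup_{0<z<1}(1-h(z))\,h'_+(z)$, which is positive and finite. For example, $K_g=1$ for linear $g$, and $K_g=4/(3\sqrt3)$ for $g(x)=\sqrt x$.

**Proposition 3.1.** *Every instance satisfies $\mathrm{OPT}(\delta)\ge \mathrm{OPT}-2\sqrt{K_g\delta}$. Moreover, for every $\epsilon>0$, a contract with $\Psi_\delta(p)\ge\mathrm{OPT}-2\sqrt{K_g\delta}-\epsilon$ can be computed in polynomial time.*

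The proof, given in the Appendix, replaces each payment $p_\omega$ by the solution $p'_\omega$ of
$$g(p'_\omega)=g(p_\omega)+\eta\,(r_\omega-p'_\omega),\qquad \eta=\sqrt{\delta/K_g}.$$
This perturbation ignores the agent's actions altogether. The next section shows that its error is nevertheless the best possible.

## 4 Computing Robust Contracts for a Risk-Averse Agent

Throughout this section, $g$ is nonlinear. We build an instance from Label Cover, analyze the contracts that encode labelings, and then show that every profitable contract resembles one of them.

### 4.1 Building the Instance

**Constants.** We choose the following, in order.

1. A rational $z_0\in(0,1)$. Set $P:=1-h(z_0)$, $h_0:=h'_+(z_0)$ and $B:=2\sqrt{Ph_0}$.
2. Rationals $0<z_1<z_2<\sup g$ with $h_1:=h'_-(z_1)<h_2:=h'_+(z_2)$. They exist because $h$ is convex and nonlinear. Set $\kappa:=h_2-h_1$.
3. A rational $\epsilon>0$, sufficiently small in terms of $P$ and $h_0$. Let $L$ be given by Theorem 2.1 with $\eta=\epsilon^2$.
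4. A rational $\sigma\in(0,z_1)$ with $z_2+\sigma<\sup g$, with $\Gamma:=\kappa\sigma/L\le1$, and with
$$\xi:=\big[h(z_1-\sigma)-h(z_1)+\sigma h_1\big]+\big[h(z_2+\sigma)-h(z_2)-\sigma h_2\big]\le \epsilon^4\kappa\sigma/8 .$$
Both brackets are nonnegative and $o(\sigma)$, so any small $\sigma$ works.
5. The integers $\mu:=\lceil 1/(\epsilon^3\Gamma)\rceil$ and $\bar\rho:=\lceil (B+1)/(\epsilon\Gamma)\rceil$. They satisfy $\bar\rho\le\mu/2$ and $4\mu\xi/L\le\epsilon$.
6. A rational $\alpha\in[\Gamma/P,(1+\epsilon)\Gamma/P]$, and integers $H\ge(6\mu h(z_2+\sigma)+B+1)/P$ and $T\ge(10+\beta_0)\mu$, where $\beta_0:=(h(z_1)+h(z_2))/P$.
7. A rational $s>0$, sufficiently small in terms of all the above, and a rational $\beta\in[\beta_0,\beta_0+s]$.

The tolerance will be $\delta\approx s^2$. The notation $O(\cdot)$ hides constants that depend on items 1–6, while $O_0(\cdot)$ hides constants that depend only on $P$ and $h_0$. Neither depends on $s$, on the Label Cover instance, or on the contract.

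**Outcomes.** Let $J:=V\times[L]$ and $I:=W\times[L]$, and write $\mathbb E_j$ and $\mathbb E_i$ for uniform averages over them. The outcomes are:

- a *success* $\top$ and a *failure* $\bot$;
- two *signals* $j^-$ and $j^+$ for each $j\in J$;
- one *signal* $i$ for each $i\in I$.

Success has reward $1$, and all other outcomes have reward $0$.

We describe a contract by $\zeta:=g(p)-\bar z$, where the baseline is
$$\bar z_\top=z_0,\qquad \bar z_\bot=0,\qquad \bar z_{j^-}=\bar z_i=z_1,\qquad \bar z_{j^+}=z_2 .$$
Let $\mathbf 1_\omega$ be the unit vector of outcome $\omega$. We use three kinds of vectors whose entries sum to zero:
$$S:=\mathbf 1_\bot-\mathbf 1_\top,\qquad N_j:=\mathbf 1_{j^-}+\mathbf 1_{j^+}-2\cdot\mathbf 1_\bot-\beta S,\qquad M:=\mathbb E_j[\mathbf 1_{j^-}+\mathbf 1_{j^+}]+\mathbb E_i[\mathbf 1_i]-3\cdot\mathbf 1_\bot .$$
Their effects on the agent are measured by
$$t:=-S\cdot\zeta=\zeta_\top-\zeta_\bot,\qquad d_j:=-N_j\cdot\zeta=-\zeta_{j^-}-\zeta_{j^+}+2\zeta_\bot-\beta t,\qquad q:=M\cdot\zeta+\sigma/L .$$
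The principal's losses from moving probability along $S$ and $N_j$ are
$$\gamma_S:=1-p_\top+p_\bot,\qquad \gamma_j:=p_{j^-}+p_{j^+}-2p_\bot-\beta\gamma_S .$$

**Actions without reward.** The opt-out action fails with certainty. We also add one *cap* action for each of the following inequalities, where $j\in J$, $i\in I$, $v\in V$ and $w\in W$:
$$\zeta_{j^-}\le0,\qquad \zeta_{j^+}\le\sigma,\qquad \zeta_i\le0,\qquad \zeta_{j^-}+\zeta_{j^+}\le0, \tag{1}$$
$$\sum_\ell\zeta_{(v,\ell)^-}\le-\sigma,\qquad \sum_\ell\zeta_{(v,\ell)^+}\le\sigma,\qquad \sum_\ell\zeta_{(w,\ell)}\le-\sigma. \tag{2}$$
Let $\vartheta:=1/(2L(1+z_2+\sigma))$. The cap for an inequality $\sum_{\omega\in Q}\zeta_\omega\le k$ yields each outcome of $Q$ with probability $\vartheta$ and fails otherwise. It costs $\vartheta(\sum_{\omega\in Q}\bar z_\omega+k)\in[0,1]$. The agent's utility from it is at least $\vartheta(\sum_{\omega\in Q}\zeta_\omega-k)$, with equality when $p_\bot=0$.

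**Working actions.** The *target* action $\star$ has
$$F_\star:=\mathbf 1_\top+2\mu sM+TsS,\qquad c_\star:=F_\star\cdot\bar z-2\mu s\sigma/L-s^2,$$
so that
$$u^{\mathsf A}(p,\star)=\zeta_\top+2\mu sq-Tst+s^2. \tag{3}$$
For any action $a$, define
$$\mathrm{loss}(a):=u^{\mathsf A}(p,\star)-u^{\mathsf A}(p,a),\qquad \mathrm{harm}(a):=u^{\mathsf P}(p,\star)-u^{\mathsf P}(p,a).$$
The other working actions have $F_a=F_\star+\Delta_a$, as follows.

| Action $a$ | $\Delta_a$ | $\mathrm{loss}(a)$ |
|---|---|---|
| floor | $s(HS-2\mu M)$ | $s^2+s(Ht+2\mu q)$ |
| global guard | $s\mu\big((1+2\epsilon)\alpha S-\mathbb E_jN_j\big)$ | $s^2+s\mu\big((1+2\epsilon)\alpha t-\mathbb E_jd_j\big)$ |
| local guard $j\in J$ | $s\mu(\epsilon^2\alpha S+N_j)$ | $s^2+s\mu(\epsilon^2\alpha t+d_j)$ |
| test $(e,\ell,\rho)$ | $s\rho N_j+\frac{s^2}{\sigma}(\mathbf 1_i-\mathbf 1_\bot)$ | $s\rho d_j+\frac{s^2}{\sigma}(\zeta_\bot-\zeta_i)$ |

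There is a test for each edge $e=(v,w)$, each $\ell\in[L]$, and each multiple $\rho$ of $s$ in $[0,\bar\rho]$. In its row, $j=(v,\ell)$ and $i=(w,\pi_e(\ell))$.

Each entry of the last column is $-\Delta_a\cdot\zeta$ plus a constant, so it *defines* a rational cost $c_a$. Every working action has cost $z_0+O(s)\in[0,1]$ and success probability $1-O(s)$. No signal has negative probability, and the choice of $T$ makes the failure probability nonnegative. Hence the instance is valid, and it has polynomial size.

Intuitively, the caps and the floor force a contract to encode a fractional labeling, and the tests check its edges. The guards ensure that deterring many tests requires a bonus $t$ on success.

### 4.2 Contracts That Encode Labelings

Given a labeling, let $x\in\{0,1\}^J$ and $y\in\{0,1\}^I$ indicate the chosen labels. Its *labeling contract* is
$$\zeta_\top=\zeta_\bot=0,\qquad \zeta_{j^-}=-\sigma x_j,\qquad \zeta_{j^+}=\sigma x_j,\qquad \zeta_i=-\sigma y_i .$$
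Choosing label $j$ leaves $\zeta_{j^-}+\zeta_{j^+}$ unchanged, but it raises $p_{j^-}+p_{j^+}$. This risk premium is described by
$$\varphi(x):=h(z_1-\sigma x)+h(z_2+\sigma x)-h(z_1)-h(z_2).$$
By convexity and the bound on $\xi$,
$$\kappa\sigma x\le\varphi(x)\le(1+\epsilon)\kappa\sigma x\qquad\text{for }x\in[0,1]. \tag{4}$$

Let $A(p):=\mathbb E_j[p_{j^-}+p_{j^+}]+\mathbb E_i[p_i]$ and $A_0:=2h(z_1)+h(z_2)+\sigma(h_2-2h_1)/L$. All labeling contracts have the same value $A(p)=A_1\in[A_0,A_0+2\xi/L]$. Under the target action, they therefore all give the principal
$$\Pi:=(1-Ts)P-2\mu sA_1 .$$
This number does not depend on the Label Cover instance.

**Lemma 4.1.** *Under every labeling contract, $\star$ is a best response, so $\mathrm{OPT}\ge\Pi$. If the labeling satisfies all edges, then $\Psi_\delta(p)\ge\Pi-O(s^2)$ for every $\delta\le s^2$.*

*Proof.* We have $t=q=d_j=0$, so the target gives the agent $s^2$. The opt-out action and the caps give at most $0$. The floor and the guards have loss $s^2$, and a test has loss $s^2y_i$. Hence $\star$ is a best response, and the only other $\delta$-best responses are the tests with $y_i=0$.

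If all edges are satisfied, such a test has $x_j=0$. Then $\gamma_j=(\beta_0-\beta)P=O(s)$, so the test has harm $O(s^2)$. ∎

### 4.3 Characterizing Profitable Contracts

The next lemma applies to arbitrary contracts, with no bound on the payments.

**Lemma 4.2.** *Suppose that $p$ has a best response $b$ with $u^{\mathsf P}(p,b)\ge\Pi-Bs$, and let $\tau:=t/s$. Then there are probability vectors $(x_{(v,\ell)})_\ell$ for $v\in V$ and $(y_{(w,\ell)})_\ell$ for $w\in W$ such that the following hold.*

*(a) All payments are $O(1)$. Moreover, $\zeta_\bot$, $\mathbb E_i|\zeta_i+\sigma y_i|$ and $\mathbb E_j|\gamma_j-\varphi(x_j)|$ are $O(s)$.*

*(b) We have $-O(s)\le\tau\le(B+1)/h_0$. Both $u^{\mathsf P}(p,\star)$ and $u^{\mathsf P}(p,b)$ are at most $\Pi+(\epsilon-h_0\tau)s+O(s^2)$.*

*(c) We have $U(p)-u^{\mathsf A}(p,\star)\le O_0(\epsilon)s^2$ and $\mathbb E_j\max\{d_j,0\}\le(\tau/P+O_0(\epsilon))\,\Gamma s$.*

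*Proof.* Write $U=U(p)$.

**Step 1: the caps hold approximately.** Since $\Pi-Bs=P-O(s)>0$, the action $b$ is a working action. Thus $P-O(s)\le 1-(1-O(s))p_\top$. As $p_\top\ge h(z_0)+h_0\zeta_\top$, this gives $\zeta_\top\le O(s)$.

The opt-out action gives $0\le\zeta_\bot\le U$. The caps show that (1) and (2) hold up to an additive $U/\vartheta$. In particular, $g(p_\omega)=O(1+U)$ for all $\omega\ne\top$, and so
$$0\le U=u^{\mathsf A}(p,b)\le\zeta_\top+O(s)(1+U).$$
It follows that $U$, $|\zeta_\top|$, $\zeta_\bot$ and $|t|$ are all $O(s)$, and that (1) and (2) hold up to $O(s)$.

All the values $g(p_\omega)$ now lie in a fixed compact subinterval of $[0,\sup g)$, on which $h$ is Lipschitz. Hence all payments are $O(1)$, $p_\bot=O(s)$, and $\gamma_S=P+O(s)$. The caps also give
$$q\le O(s),\qquad d_j\ge-O(s)\ \text{ for all } j,\qquad \mathbb E_jd_j\le-q+O(s). \tag{5}$$
For the last inequality, note that $\mathbb E_jd_j=-q+(\mathbb E_i\zeta_i+\sigma/L)+O(s)$ and use (2).

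**Step 2: the signals are not underpaid.** Let $q^-:=\max\{-q,0\}$. By (3), the floor gives the agent $\zeta_\top+O(s^2)$. By (5), every other working action $a$ has $\mathrm{loss}(a)\ge-\mu sq^--O(s^2)$, and therefore
$$u^{\mathsf A}(p,a)\le\zeta_\top-\mu sq^-+O(s^2). \tag{6}$$
Thus $\zeta_\bot\le U\le\zeta_\top+O(s^2)$, which gives $\zeta_\top\ge t\ge-O(s^2)$. Consequently $1-p_\top\le P+O(s^2)$, and
$$u^{\mathsf P}(p,\text{floor})\le(1-Ts-Hs)P+O(s^2)<\Pi-Bs .$$
The last inequality uses $A_1\le3h(z_2+\sigma)$ and the choice of $H$.

So $b$ is not the floor, and (6) applies to it. Since the agent weakly prefers $b$ to the floor, $q^-=O(s)$. Together with (5), this gives $|q|=O(s)$.

**Step 3: extracting a fractional labeling.** We have
$$L(q+3\zeta_\bot)=\mathbb E_v\Big[\sum_\ell\zeta_{(v,\ell)^-}+\sigma\Big]+\mathbb E_v\Big[\sum_\ell\zeta_{(v,\ell)^+}-\sigma\Big]+\mathbb E_w\Big[\sum_\ell\zeta_{(w,\ell)}+\sigma\Big].$$
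The left side is $O(s)$ in absolute value, and each bracket is at most $O(s)$ pointwise. Hence each bracket has mean absolute value $O(s)$. Adding the first two brackets and using the last cap in (1) gives $\mathbb E_j|\zeta_{j^-}+\zeta_{j^+}|=O(s)$.

Let $(x_{(v,\ell)})_\ell$ be the probability vector proportional to $(\max\{-\zeta_{(v,\ell)^-},0\})_\ell$. Define $y$ in the same way from the values $\zeta_{(w,\ell)}$. Both are well defined by (2). By (1),
$$\sum_\ell\big|\zeta_{(v,\ell)^-}+\sigma x_{(v,\ell)}\big|\le\Big|\sum_\ell\zeta_{(v,\ell)^-}+\sigma\Big|+O(s),$$
and the same holds for $y$. Therefore $\mathbb E_j|\zeta_{j^-}+\sigma x_j|$, $\mathbb E_j|\zeta_{j^+}-\sigma x_j|$ and $\mathbb E_i|\zeta_i+\sigma y_i|$ are all $O(s)$. Since $h$ is Lipschitz and $\beta\gamma_S=h(z_1)+h(z_2)+O(s)$, part (a) follows.

The supporting lines of $h$ at $z_1$ and $z_2$ give $A(p)\ge A_0-O(s)$. The one at $z_0$ gives $1-p_\top\le P-h_0t$. Using $2\mu(A_1-A_0)\le\epsilon$, we obtain
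$$u^{\mathsf P}(p,\star)\le(1-Ts)(1-p_\top)-2\mu sA(p)\le\Pi+(\epsilon-h_0\tau)s+O(s^2). \tag{7}$$

**Step 4: $b$ is the target or a test.** Since $\tau\ge-O(s)$, inequality (7) implies $\mathrm{harm}(b)\le(B+1)s$.

By (a) and (4), $\mathbb E_j\gamma_j\le(1+\epsilon)\Gamma+O(s)$. So the global guard has harm
$$s\mu\big((1+2\epsilon)\alpha\gamma_S-\mathbb E_j\gamma_j\big)\ge s\mu\epsilon\Gamma-O(s^2)\ge s/\epsilon^2-O(s^2),$$
and it cannot be $b$.

Next, the supporting lines and (1) give, for every $j$,
$$\gamma_j\ge h_2(\zeta_{j^-}+\zeta_{j^+})-\kappa\zeta_{j^-}-O(s)\ge-h_2d_j-O(s). \tag{8}$$
Suppose that $b$ is the local guard $j$. Then $\mathrm{loss}(b)\le0$ forces $d_j\le O(s)$, so $\gamma_j\ge-O(s)$. This gives $\mathrm{harm}(b)\ge s\mu\epsilon^2\alpha P-O(s^2)\ge s/\epsilon-O(s^2)$, a contradiction.

Hence $b$ is the target or a test. If it is a test, then $\mathrm{loss}(b)\le0$ and $\zeta_i\le O(s)$ give $s\rho d_j\le O(s^3)$. By (8), $\mathrm{harm}(b)\ge-O(s^2)$. In either case the bound (7) also holds for $b$. Comparing it with $u^{\mathsf P}(p,b)\ge\Pi-Bs$ gives $\tau\le(B+1)/h_0$, which completes (b).

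**Step 5: the guards limit deterrence.** Let $D:=\max_j\max\{-d_j,0\}$ and $X:=U-u^{\mathsf A}(p,\star)$. Since $b$ is the target or a test,
$$X=-\mathrm{loss}(b)\le s\bar\rho D+O(s^3).$$
Every action has loss at least $-X$. If $D>0$, apply this to the local guard attaining $D$ and use $\bar\rho\le\mu/2$:
$$s\mu D-s\mu\epsilon^2\alpha t-s^2\le s\mu D/2+O(s^3).$$
Thus $D\le2\epsilon^2\alpha|t|+3s/\mu=O_0(\epsilon^2)\Gamma s$, and hence $X\le O_0(\epsilon)s^2$. The same argument for the global guard gives
$$\mathbb E_jd_j\le(1+2\epsilon)\alpha t+\frac{X+s^2}{s\mu}\le\big(\tau/P+O_0(\epsilon)\big)\Gamma s .$$
Since $\max\{d_j,0\}\le d_j+D$, part (c) follows. ∎

Lemma 4.1 and Lemma 4.2(b) show that, for every Label Cover instance,
$$\Pi\le\mathrm{OPT}\le\Pi+2\epsilon s. \tag{9}$$

### 4.4 Finding a Harmful Response

**Lemma 4.3.** *Suppose that every labeling satisfies at most an $\epsilon^2$ fraction of the edges. Then, for every contract $p$, there is an action $a$ with*
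$$U(p)-u^{\mathsf A}(p,a)<(1-\epsilon)s^2\qquad\text{and}\qquad u^{\mathsf P}(p,a)\le\Pi-(B-O_0(\epsilon))s .$$

*Proof.* If a best response gives the principal less than $\Pi-Bs$, we are done. Otherwise, Lemma 4.2 applies.

Draw an edge $e=(v,w)$ and a label $\ell$ uniformly, and let $j=(v,\ell)$ and $i=(w,\pi_e(\ell))$. By biregularity, $j$ is uniform on $J$, and $i$ takes each value with probability at most $L/|I|$. Call $(e,\ell)$ *exposed* if
$$(\zeta_\bot-\zeta_i)/\sigma\le2\epsilon\qquad\text{and}\qquad\gamma_j\ge\epsilon\Gamma .$$

We first show that exposed pairs carry almost all of the risk premium. Sampling labels independently from $x$ and $y$ satisfies an expected fraction $L\,\mathbb E[x_jy_i]$ of the edges. Thus $\mathbb E[x_jy_i]\le\epsilon^2/L$. Since $\mathbb E[x_j]=1/L$, we get
$$\mathbb E\big[x_j\,\mathbb I\{y_i\le\epsilon\}\big]\ge(1-\epsilon)/L .$$
By Lemma 4.2(a) and Markov's inequality, $(\zeta_\bot-\zeta_i)/\sigma\le y_i+\epsilon$ except with probability $O(s)$. Pairs with $\gamma_j<\epsilon\Gamma$ contribute at most $\epsilon\Gamma$ to any expectation of $\gamma_j$. Using Lemma 4.2(a) and (4), we conclude that
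$$\mathbb E\big[\gamma_j\,\mathbb I\{(e,\ell)\text{ is exposed}\}\big]\ge(1-2\epsilon)\Gamma-O(s)\ge(1-3\epsilon)\Gamma .$$

Compare this with the bound on $\mathbb E_j\max\{d_j,0\}$ in Lemma 4.2(c). By averaging, some exposed pair satisfies
$$d_j\le\chi s\gamma_j,\qquad\text{for a number }\chi>0\text{ with }\chi=\tau/P+O_0(\epsilon).$$
Fix this pair. By Lemma 4.2(c), there is $C=O_0(1)$ such that $U(p)-u^{\mathsf A}(p,\star)<(C-3)\epsilon s^2$. Let
$$R:=\min\{B+1,\ (1-C\epsilon)/\chi\}.$$
Since $\bar\rho\gamma_j\ge B+1$ and $\gamma_j=O(1)$, some admissible $\rho$ satisfies $R-O(s)\le\rho\gamma_j\le R$. Let $a$ be the test $(e,\ell,\rho)$. Then
$$U(p)-u^{\mathsf A}(p,a)<(C-3)\epsilon s^2+\chi Rs^2+2\epsilon s^2\le(1-\epsilon)s^2 .$$

The harm of $a$ is $s\rho\gamma_j+O(s^2)$. By Lemma 4.2(b) and $h_0\tau=Ph_0\chi+O_0(\epsilon)$,
$$u^{\mathsf P}(p,a)\le\Pi-\big(Ph_0\chi+R-O_0(\epsilon)\big)s .$$
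If $R=B+1$, the claim is immediate. Otherwise, the AM–GM inequality gives
$$Ph_0\chi+R\ge2\sqrt{Ph_0(1-C\epsilon)}\ge B-O_0(\epsilon).\qquad∎$$

### 4.5 Putting the Pieces Together

**Theorem 4.4.** *Let $g$ be any nonlinear utility for money.*

1. *For every $\epsilon'>0$ there is $\delta_0>0$ such that, for every fixed rational $\delta\in(0,\delta_0)$, it is NP-hard to distinguish between*
$$\mathrm{OPT}-\mathrm{OPT}(\delta)\le\epsilon'\sqrt\delta\qquad\text{and}\qquad\mathrm{OPT}-\mathrm{OPT}(\delta)\ge(2-\epsilon')\sqrt{K_g\delta}.$$
*It is also NP-hard to compute a contract with additive error $(2-\epsilon')\sqrt{K_g\delta}$.*
2. *For every fixed rational $\delta\in(0,1)$, there is a positive constant additive error that is NP-hard to achieve.*

*Proof.* For part 1, note that $(1-h)h'_+$ is right-continuous. We can therefore choose a rational $z_0$ with $Ph_0$ as close to $K_g$ as desired. Then choose $\epsilon$ small. For any small enough $\delta$, pick a rational $s$ with $(1-\epsilon/2)s^2\le\delta\le s^2$.

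If the Label Cover instance is satisfiable, Lemma 4.1 and (9) give $\mathrm{OPT}-\mathrm{OPT}(\delta)\le3\epsilon s$. If every labeling satisfies at most an $\epsilon^2$ fraction of the edges, Lemma 4.3 and (9) give $\mathrm{OPT}-\mathrm{OPT}(\delta)\ge(B-O_0(\epsilon))s$. This proves the gap.

Now suppose that an algorithm has error smaller than the gap between the values in Lemmas 4.1 and 4.3. In the satisfiable case, every $\delta$-best response to its output gives the principal more than a fixed rational threshold. In the other case, some action falls below that threshold and is less than $\delta-\epsilon s^2/2$ suboptimal. Evaluating $g$ to constant precision tells the two cases apart.

For part 2, choose $z_0\in(\delta,1)$ and lower the cost of $\star$ by $\delta-s^2$. The cost remains nonnegative for small $s$. No action's utility falls, and $U(p)$ rises by at most $\delta-s^2$. So the action from Lemma 4.3 is now less than $\delta-\epsilon s^2$ suboptimal.

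Under a labeling contract, the suboptimality of every action other than $\star$ rises by exactly $\delta-s^2$. The new $\delta$-best responses are then the old $s^2$-best responses. Hence the values in Lemmas 4.1 and 4.3 carry over, and they differ by a positive constant. ∎

Combining Theorem 4.4, Proposition 3.1 and the algorithm of Bacchiocchi et al. (2025) gives the zero–one law.

**Corollary 4.5.** *Assume P ≠ NP. Let $\mathrm{err}_g(\delta)$ be the infimum of the additive errors achievable in polynomial time. If $g$ is linear, then $\mathrm{err}_g(\delta)=0$. Otherwise, $\mathrm{err}_g(\delta)>0$ for every rational $\delta\in(0,1)$, and*
$$\lim_{\delta\to0^+}\frac{\mathrm{err}_g(\delta)}{2\sqrt{K_g\delta}}=1 .$$

The speed of convergence depends on $g$. The hardness does not rely on large payments. If $g$ is nonlinear on $[0,1]$, we may take $z_2+\sigma<1$, and all labeling contracts then lie in $[0,1]^m$.

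**Comparison with Stackelberg games and persuasion.** Robust commitments and robust signaling schemes admit quasi-polynomial-time approximation schemes (Gan et al., 2023; Yang and Zhang, 2024). By Theorem 4.4, robust contracts with nonlinear $g$ admit none, unless every problem in NP can be solved in quasi-polynomial time. Robust contract design is thus easier than those problems under risk neutrality, and harder for every other concave utility.

## 5 Robust Contracts Under Private Information

In this section the agent is risk neutral, but is not fully known to the principal. The proofs are in the Appendix.

### 5.1 Private Types

The agent has a type $\theta$, drawn from a known finite distribution $\lambda$, that determines the costs and outcome distributions of the actions. Every type has an opt-out action.

The principal posts a *menu*, which is a finite set of finitely supported lotteries over contracts. The agent picks a lottery, sees the contract drawn from it, and acts. A *response* therefore consists of a lottery and an action for each contract in its support. It is a $\delta$-best response if its expected utility is less than $\delta$ below that of the best response.

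The *robust value* of a menu is the principal's expected utility when each type plays the $\delta$-best response that is worst for the principal. We let $\mathrm{OPT}$ be the supremum of the principal's utility over menus under exact best responses, with ties broken in the principal's favor. For every $\epsilon>0$, Castiglioni et al. (2022) compute in polynomial time a menu that achieves $\mathrm{OPT}-\epsilon$ under exact best responses.

**Theorem 5.1.** *Fix any rational $\delta\in(0,1)$ and any $\epsilon>0$.*

1. *A menu with robust value at least $\mathrm{OPT}-2\sqrt\delta+\delta-\epsilon$ can be computed in polynomial time.*
2. *Among instances with zero costs and $\mathrm{OPT}=1$, it is NP-hard to distinguish those where a single contract has robust value at least $1-\delta-\epsilon$ from those where every menu has robust value at most $1-2\sqrt\delta+\delta+\epsilon$.*

Part 1 combines known tools, and part 2 shows that it is essentially optimal. For a single type with zero costs and $\mathrm{OPT}=1$, Bacchiocchi et al. (2025) prove $1-2\sqrt\delta+\delta\le\mathrm{OPT}(\delta)\le1-\delta$. With private types, the two ends of this interval cannot be told apart efficiently.

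Lotteries do not help here because the agent can shirk after a few rare draws at little expected cost.

### 5.2 Private Tolerances

Now suppose that costs and outcome distributions are known, while $\delta\in(0,1)$ is private with distribution function $G$. The input specifies $G$ as a finite list of atoms or as a histogram. The principal maximizes $\Phi(p):=\mathbb E_\delta\Psi_\delta(p)$.

Let $\nu_a:=F_a\cdot r-c_a$ be the welfare of action $a$, and let $d_a(p):=U(p)-u^{\mathsf A}(p,a)$. Bacchiocchi et al. (2025) observe that a welfare threshold determines which actions must be deterred. Integrating over this threshold gives a formula for $\Phi$.

**Lemma 5.2.** *For every contract $p$,*
$$\Phi(p)=\mathbb E[\delta]-2-U(p)+\int_{-2}^{1}G\Big(\min_{a\in\mathcal A}\big\{d_a(p)+\max\{\nu_a-w,0\}\big\}\Big)\,dw .$$

**Theorem 5.3.**

1. *If $\delta$ has a nonincreasing density on $(0,1)$, then $\Phi$ is concave on each best-response region. An $\epsilon$-optimal contract can then be computed in time polynomial in the input size and $\log(1/\epsilon)$.*
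2. *For every $G$, an $\epsilon$-optimal contract can be computed by solving $n\cdot2^{O(1/\epsilon)}$ linear programs.*

## Appendix

### Proof of Proposition 3.1

Let $p$ be a contract, let $a$ be an action with $u^{\mathsf A}(p,a)\ge U(p)-\xi$ for some $\xi\ge0$, and let $\eta>0$. By continuity and monotonicity, the equation
$$g(p'_\omega)=g(p_\omega)+\eta(r_\omega-p'_\omega)$$
has a unique solution $p'_\omega$, which lies between $p_\omega$ and $r_\omega$. For every action $b$, it gives
$$u^{\mathsf A}(p',b)=u^{\mathsf A}(p,b)+\eta\,u^{\mathsf P}(p',b).$$
If $b$ is a $\delta$-best response to $p'$, comparing it with $a$ yields $u^{\mathsf P}(p',b)>u^{\mathsf P}(p',a)-(\delta+\xi)/\eta$.

Whenever $p'_\omega>p_\omega$, we have $0<p'_\omega<1$. Concavity then gives
$$g'_+(p'_\omega)(p'_\omega-p_\omega)\le g(p'_\omega)-g(p_\omega)\le\eta(1-p'_\omega).$$
So no payment rises by more than $K_g\eta$, and
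$$\Psi_\delta(p')\ge u^{\mathsf P}(p,a)-K_g\eta-(\delta+\xi)/\eta. \tag{10}$$
Taking $\xi=0$ and $\eta=\sqrt{\delta/K_g}$ proves the first claim.

For the second claim, we solve the classical problem as in Grossman and Hart (1983). For each $a$, minimize $F_a\cdot p$ subject to $0\le z\le g(p)$ and $F_a\cdot z-c_a\ge F_b\cdot z-c_b$ for all $b$. Since $\mathrm{OPT}\ge0$, we may require $F_a\cdot p\le1$, and we may set $p$ to zero outside the support of $F_a$.

These are bounded convex programs. For any fixed $\xi>0$, the ellipsoid method therefore yields a contract $p$ and an action $a$ that is at most $\xi$ suboptimal, with $u^{\mathsf P}(p,a)\ge\mathrm{OPT}-\xi$. Compute $p'$ by bisection, accurately enough that all utilities are within $\xi/2$ of their exact values. Applying (10) with tolerance $\delta+\xi$ and taking $\xi$ small proves the claim. ∎

### Proof of Theorem 5.1

**Part 1.** Take a menu achieving $\mathrm{OPT}-\epsilon$ under exact best responses, and replace each contract $p$ by $(1-\sqrt\delta)p+\sqrt\delta r$. Consider a response that gave the principal $y$. It now gives the principal $(1-\sqrt\delta)y$, and the agent's utility changes by $\sqrt\delta y$.

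Let $y_\theta$ be the principal's original utility from type $\theta$. Every new $\delta$-best response of that type has $y>y_\theta-\sqrt\delta$. Since $\mathrm{OPT}\le1$, the robust value is at least
$$(1-\sqrt\delta)(\mathrm{OPT}-\epsilon-\sqrt\delta)\ge\mathrm{OPT}-2\sqrt\delta+\delta-\epsilon .$$

**Part 2.** We prove the claim with $7\epsilon$ in place of $\epsilon$, assuming that $1/\epsilon\ge3$ is an integer. Let $Z:=2/(\epsilon^3\delta)$, and apply Theorem 2.1 with $\eta=\epsilon/Z^2$.

*Construction.* The outcomes are $\bot$, $\top$, and $\omega_{e,\ell}$ for $e\in E$ and $\ell\in[L]$. Outcome $\bot$ has reward $0$, and all others have reward $1$. All costs are zero.

Every type can *shirk at level* $\gamma\in\{0,\epsilon,\dots,1\}$, which yields $\bot$ with probability $\gamma$ and $\top$ otherwise. Level $1$ is the opt-out action, and level $0$ shows that $\mathrm{OPT}=1$. There are three groups of types, each with a uniform distribution.

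- *Workers* $e\in E$ have total mass $1-\epsilon$. Worker $e$ has an action $\ell$ for each $\ell\in[L]$, which yields $\omega_{e,\ell}$ with probability $1/L$ and $\top$ otherwise.
- *Imitators* $(v,\ell)\in V\times[L]$ have total mass $\epsilon/2$. Such a type can produce with certainty any $\omega_{e,\ell}$ with $e$ incident to $v$.
- *Imitators* $(w,\ell')\in W\times[L]$ have total mass $\epsilon/2$. Such a type can produce with certainty any $\omega_{e,\ell}$ with $e$ incident to $w$ and $\pi_e(\ell)=\ell'$.

Action sets can be given equal sizes by duplicating the opt-out action.

*Satisfiable instances.* Given a satisfying labeling, pay $L\delta$ on $\omega_{e,\ell(v)}$ for every edge $e=(v,w)$, and nothing elsewhere. Each worker gets $\delta$ from one action and $0$ from all others, so the principal gets $1-\delta$ from each worker. Only a $1/L$ fraction of the imitators can reach a paid outcome. The robust value is thus at least $(1-\epsilon)(1-\delta)-\epsilon\delta=1-\delta-\epsilon$.

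*Instances of value at most $\eta$.* Fix a menu, and let $U_\theta$ be the best utility of type $\theta$. A best response of $\theta$ gives the principal at most $1-U_\theta$. We may therefore assume $\sum_\theta\lambda_\theta U_\theta\le1$, as otherwise the robust value is negative.

Give each vertex the list of labels whose imitators have utility at least $L\epsilon\delta$. On either side of the graph, the average list has size at most $2/(\epsilon^2\delta)=\epsilon Z$. So, for all but a $2\epsilon$ fraction of the edges, both lists have size at most $Z$.

Call $e=(v,w)$ *covered* if some $\ell$ is in the list of $v$ and $\pi_e(\ell)$ is in the list of $w$. Choosing labels uniformly from the lists satisfies each covered edge with short lists with probability at least $1/Z^2$. Hence at most a $2\epsilon+Z^2\eta=3\epsilon$ fraction of the edges is covered.

Fix an uncovered edge $e$ and a best response of worker $e$. Suppose that it draws contract $p^k$ with probability $q_k>0$ and then earns expected payment $u_k$. Order the contracts so that $u_1\le u_2\le\cdots$, and let $u:=\sum_kq_ku_k$.

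Imitators can choose the same lottery. Since $e$ is uncovered, this gives $q_kp^k_{\omega_{e,\ell}}<L\epsilon\delta$ for all $k$ and $\ell$. Therefore
$$q_ku_k\le q_k\max\{p^k_\top,p^k_\bot\}+\epsilon\delta\qquad\text{for all }k. \tag{11}$$

If $u<\delta$, always opting out is a $\delta$-best response, and it gives the principal at most $0$. Otherwise, let $f:=(1-2\epsilon)\delta/u<1$. Choose $k$ and $\gamma\in[0,1)$ with $\sum_{k'<k}q_{k'}+\gamma q_k=f$, and modify the response as follows.

- Under $p^1,\dots,p^{k-1}$, opt out.
- Under $p^k$, opt out if $p^k_\bot\ge p^k_\top$. Otherwise, shirk at level $\gamma$ rounded down to a multiple of $\epsilon$.

By (11) and the ordering of the $u_k$, the agent loses at most
$$\sum_{k'<k}q_{k'}u_{k'}+\gamma q_ku_k+\epsilon\delta\le fu+\epsilon\delta<\delta .$$
So this is a $\delta$-best response. Its expected reward is at most $1-f+\epsilon$, and its expected payment exceeds $u-\delta$. The principal therefore gets at most
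$$1-\delta/u-u+\delta+3\epsilon\le1-2\sqrt\delta+\delta+3\epsilon .$$
Imitators and workers on covered edges have total mass at most $4\epsilon$, and each gives the principal at most $1$. The robust value is thus at most $1-2\sqrt\delta+\delta+7\epsilon$.

All the responses used above can be computed from the menu in polynomial time. Hence finding a menu with any fixed additive error below $2\sqrt\delta-2\delta$ is also NP-hard. ∎

### Proof of Lemma 5.2

By risk neutrality, $u^{\mathsf P}(p,a)=\nu_a+d_a(p)-U(p)$. Hence
$$Y_\delta(p):=\Psi_\delta(p)+U(p)=\min_{a:\,d_a(p)<\delta}\{\nu_a+d_a(p)\}\in[-1,1],$$
where the upper bound comes from an exact best response.

We have $Y_\delta(p)-\delta\ge w$ exactly when every action satisfies $d_a(p)\ge\delta$ or $d_a(p)+\nu_a-w\ge\delta$. This is equivalent to
$$\delta\le\min_a\big\{d_a(p)+\max\{\nu_a-w,0\}\big\},$$
whose right side does not depend on $\delta$. The integrand in the lemma therefore equals $\Pr[Y_\delta(p)-\delta\ge w]$. Since $Y_\delta(p)-\delta\in[-2,1]$, the integral equals $\mathbb E[Y_\delta(p)-\delta]+2$. ∎

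### Proof of Theorem 5.3

**Part 1.** Consider the polyhedron of contracts to which a fixed action $a^\star$ is a best response. There, $U$ and all the $d_a$ are affine, so the argument of $G$ in Lemma 5.2 is nonnegative and concave in $p$. Since $G$ is concave and nondecreasing on $\mathbb R_+$, the function $\Phi$ is concave.

Setting payments outside the support of $F_{a^\star}$ to zero preserves $U$ and can only increase each $d_a$, so it cannot lower $\Phi$. We may also require $F_{a^\star}\cdot p\le1$, since $\Phi(0)\ge0$ and $\Phi(p)\le u^{\mathsf P}(p,a^\star)$. This leaves a rational polytope.

For a histogram, the integrand is piecewise linear in $w$ with polynomially many pieces. Thus $\Phi$ and a supergradient can be evaluated exactly in polynomial time. Running the ellipsoid method for each $a^\star$ proves the claim.

**Part 2.** Let $k:=\lceil3/\epsilon\rceil$, and let $\delta_i:=\min\{x:G(x)\ge i/k\}$ for $i\in[k]$. The definitions of $\Psi_\delta$ and $Y_\delta$ extend verbatim to $\delta=1$. Since $Y_\delta(p)\in[-1,1]$ is nonincreasing in $\delta$,
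$$0\le\mathbb E_\delta Y_\delta(p)-\frac1k\sum_iY_{\delta_i}(p)\le\frac2k .$$

Enumerate all actions $a^\star$ and all nonincreasing sequences $y_1,\dots,y_k$ of multiples of $1/k$ in $[-1,1]$. There are $\binom{3k}{k}\le8^k$ such sequences. For each choice, minimize $U(p)$ over the contracts to which $a^\star$ is a best response, subject to
$$d_a(p)\ge\min\{\delta_i,\ y_i-\nu_a\}\qquad\text{for all }a\in\mathcal A,\ i\in[k].$$
This is a linear program, and its constraints say exactly that $Y_{\delta_i}(p)\ge y_i$ for all $i$.

Return the solution with the largest score $\frac1k\sum_iy_i-U(p)$. Every score is a lower bound on the corresponding $\Phi(p)$. Conversely, for any contract $p$, rounding each $Y_{\delta_i}(p)$ down gives a feasible program whose score is at least $\Phi(p)-3/k$. ∎
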